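# Globally Optimal Zeroth-Order Scheduling in Queueing Networks from a Single Trajectory

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Zhang and Ying (2026) showed that random search over back-pressure guarded policies finds an $\varepsilon$-stationary policy after $O(\varepsilon^{-2})$ exact evaluations of the average cost. We show that adding a barrier to the search gives global optimality and removes the need for exact evaluation. For a fixed threshold, softmax search driven only by time-averaged costs comes within $\varepsilon$ of the best guarded policy in $O(\log(1/\varepsilon)\log\log(1/\varepsilon))$ iterations and $\tilde O(\varepsilon^{-2})$ time slots. With a barrier computed from visit frequencies, it comes within $\varepsilon$ of the optimum over all policies of the infinite-buffer network in $\tilde O(\varepsilon^{-2})$ slots, and its regret is $\tilde O(\sqrt T)$. A two-queue example shows that the exponent $2$ is optimal for the latter task. Neither algorithm estimates a value function or a model.

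## 1 Introduction

Scheduling a multi-class queueing network is an average-cost control problem with infinitely many states and unbounded costs. Wang, Zhang and Ying (2026), cited below as WZY, perturb a policy at random and keep the perturbation when the average cost falls. Stability is enforced by using back-pressure whenever there are more than $H$ jobs. Their Theorem 2 finds an $\varepsilon$-stationary point of a $d$-parameter family, with probability $1-\omega$, in $O(L_Jd/(\omega\varepsilon^2))$ iterations. It assumes exact evaluation, and its smoothness constant $L_J$ is at least exponential in $H$. Stationarity also says little about cost: under softmax, the gradient is small near every deterministic policy.

Other results leave this gap open. Higher smoothness gives $\tilde O(d^2\varepsilon^{-3/2})$ exact comparisons, but still only stationarity (Wang, Zhang, Tao, Zhang and Li, 2026). Natural policy gradient converges globally in queueing models when exact or approximate Q-functions are supplied (Grosof et al., 2024; Murthy et al., 2024). Liu, Xie and Modiano (2022) prove an exponentially small asymptotic gap for model-based learning of guarded policies. They assume a Lyapunov condition for the truncated optimal policies and polynomial hitting times. Adler and Subramanian (2023) obtain $\tilde O(\sqrt T)$ Bayesian regret, given a planning oracle and uniform ergodicity assumptions. These last two papers allow more general models than ours.

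This paper keeps the network model and the perturb-and-compare step of WZY, and proves three results.

- **Theorem 1** reaches the global optimum of their policy class in nearly logarithmically many iterations, using sampled costs alone.
- **Theorem 2** has complexity polynomial in $H$. We can therefore take $H=O(\log(1/\varepsilon))$ and compete with all policies, assuming nothing about the optimal one.
- **Theorem 3** is a lower bound that matches Theorem 2 up to logarithmic factors.

The search is over tabular softmax policies. Corollary 1 and Remark 1 treat other parameterizations.

We write $|q|=\|q\|_1$, and $e_i$ for the $i$-th unit vector. The letter $C$ denotes a constant that depends only on the network and may change from line to line.

## 2 Problem Formulation

### 2.1 Multi-Class Queueing Networks

There are $N$ queues, each attached to one server. An action $u\in\mathcal U\subseteq\{0,1\}^N$ selects at most one queue per server. The network starts empty and evolves as
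$$q(t+1)=q(t)+a(t)+(R^\top-I)\tilde s(t),\qquad \tilde s_i(t)=\mathbb 1\{q_i(t)>0\}\,u_i(t)s_i(t).$$
The variables $a_i(t)\sim\mathrm{Ber}(\lambda_i)$ and $s_i(t)\sim\mathrm{Ber}(\mu_i)$ are independent, with $\lambda_i,\mu_i\in(0,1)$. The arrival rates are unknown. The matrix $R$ describes deterministic open routes, so a job needs at most $N$ services. Let $p>0$ be the smallest probability of an outcome of $(a(t),s(t))$.

### 2.2 Average-Cost Formulation and Stability

The holding cost is $c(q)=\sum_ic_iq_i$ with $c_i\in(0,1]$. Let
$$J(\pi)=\limsup_{T\to\infty}\frac1T\,\mathbb E_\pi\sum_{t<T}c(q(t)),\qquad J^{\rm opt}=\inf_\pi J(\pi),$$
where the infimum is over all nonanticipating policies. We write $P_uf(q)$ for the expectation of $f$ at the next state under action $u$.

**Assumption 1.** With $\tilde\lambda=(I-R^\top)^{-1}\lambda$, the sum of $\tilde\lambda_i/\mu_i$ over the queues of each server is less than $1$.

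This assumption is in force throughout.

### 2.3 Back-Pressure Guarded Policies

The back-pressure action $u_{\rm bp}(q)$ maximizes $\sum_i\mu_i(q_i-\sum_kR_{ik}q_k)u_i$ among actions that select no empty queue (Tassiulas and Ephremides, 1992). By WZY, Lemma 3, there is $\delta>0$ such that
$$P_{u_{\rm bp}(q)}\|\cdot\|_2^2\,(q)\le\|q\|_2^2-2\delta|q|+4N^2.\tag{1}$$

A policy is *$\mathcal S$-guarded* if it uses $u_{\rm bp}$ outside $\mathcal S$. For an integer $H\ge1$, let $\mathcal S_H=\{q:|q|\le H\}$. Let $\mathcal U_{\rm wwc}(q)$ be the set of actions that serve at least one job, with $\mathcal U_{\rm wwc}(0)=\mathcal U$. It contains $u_{\rm bp}(q)$. Let $\Pi_H$ be the set of all stationary $\mathcal S_H$-guarded policies that use only these actions, and let $J_H^*=\inf_{\Pi_H}J$. Every parameterized family in WZY is a subset of $\Pi_H$.

Order the states by $|q|$, then by the total number of remaining services, and break further ties arbitrarily. A *window* is a nonempty initial segment $\mathcal S\subseteq\mathcal S_H$ of this order. Fix action sets $\mathcal A(q)$, equal either to $\mathcal U_{\rm wwc}(q)$ for all $q$ or to $\mathcal U$ for all $q$. The index $j=(q,u)$ ranges over $q\in\mathcal S$ and $u\in\mathcal A(q)$. Let $d$ be the number of such pairs when $\mathcal S=\mathcal S_H$.

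The $\mathcal S$-guarded softmax policy has $\pi_\theta(u|q)\propto e^{\theta_{q,u}}$ on $\mathcal S$. We write $\pi_j=\pi_\theta(u|q)$, $\nu_\theta$ for its stationary law, $J(\theta)$ for its cost, and $x_j(\theta)=\nu_\theta(q)\pi_j$.

### 2.4 Value Functions and Potentials

Given $\rho\in\mathbb R$ and a function $V$ of at most quadratic growth with $V(0)=0$, put
$$\Delta(q,u)=c(q)-\rho+P_uV(q)-V(q).\tag{2}$$
We call $(\rho,V,\Delta)$ a *potential* for $\mathcal S$ if $\Delta(q,u_{\rm bp}(q))=0$ for all $q\notin\mathcal S$. The cost, value function and advantage function of a guarded softmax policy are an example. By Appendix A, every potential satisfies
$$J(\theta)=\rho+\sum_j\Delta_jx_j(\theta)\qquad\text{for all }\theta.\tag{3}$$
Potentials are used only in the analysis.

**Proposition 1.** If a potential for $\mathcal S_H$ has $\Delta\ge0$ on $\mathcal S_H\times\mathcal U$, then $\rho\le J^{\rm opt}+Ce^{-H/C}$.

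## 3 Zeroth-Order Policy Optimization with Barriers

For a weight $\eta\in(0,1]$, consider the two objectives
$$\Phi^{\rm pol}_\eta=J+\eta\sum_j\log\frac1{\pi_j},\qquad \Phi^{\rm occ}_\eta=J+\sum_j\Big(\eta\log\frac1{x_j}+\frac{\eta^2}{x_j}\Big).$$
To estimate $\Phi(\theta)$, run $\pi_\theta$ for a block of $L$ slots from the current state. The estimate $\hat\Phi(\theta)$ replaces $J$ by the time-averaged cost $\hat J$ of the block and $x_j$ by the frequency $\hat x_j$.

> **Algorithm 1 (one stage).** Given $\Phi_\eta$ and a starting point $\theta$, repeat:
> 1. Draw $v$ with independent uniform $\pm1$ coordinates.
> 2. Obtain fresh estimates $\hat\Phi(\theta)$ and $\hat\Phi(\theta+\beta v)$.
> 3. If $\hat\Phi(\theta+\beta v)\le\hat\Phi(\theta)-3\xi<\infty$, accept and set $\theta\leftarrow\theta+\beta v$.
>
> Return $\theta$ after $m$ consecutive rejections or $A$ acceptances.

> **Algorithm 2.** The inputs are $H$, an integer $B\ge d^2$, and $\varepsilon,\omega\in(0,1/3]$.
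> 1. Start in one of two ways.
>    - *Policy version* ($\mathcal A=\mathcal U_{\rm wwc}$, $\Phi=\Phi^{\rm pol}$). Run a stage on $\mathcal S_H$ with $\eta=1$, from $\theta=0$.
>    - *Occupancy version* ($\mathcal A=\mathcal U$, $\Phi=\Phi^{\rm occ}$). Add the states of $\mathcal S_H$ to the window one at a time, in order. Set the parameters of each new state to zero, keep the others, and run a stage with $\eta=1$.
> 2. For $\eta=2^{-1},\dots,2^{-\ell}$, where $\ell=\lceil\log_2(B/\varepsilon)\rceil$, run a stage from the current $\theta$.
> 3. Output the last parameter $\hat\theta$.

Let $E\le d+\ell$ be the number of stages, and let $\Lambda=\log(B/(\varepsilon\omega))$. A stage of weight $\eta$ uses
$$\beta=\frac1{40B^2},\quad \xi=\frac{\beta\eta}{40},\quad A=1600B^3+1,\quad m=\Big\lceil4\log\frac{2AE}\omega\Big\rceil,\quad L=\Big\lceil\frac{B^{10}\Lambda^5}{\eta^2}\Big\rceil .$$
Each stage has at most $Am$ iterations. Summing $2AmL$ over the stages shows that the run takes at most
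$$\bar T=c_0B^{15}\Lambda^6\varepsilon^{-2}$$
slots, where $c_0$ is an absolute constant.

Three comments relate this design to earlier work.

1. **Perturbation.** The Rademacher step is that of WZY. Requiring a sufficient decrease is standard in direct search (Kolda et al., 2003).
2. **Evaluation.** The policy version sees one number per block, the time-averaged cost. The occupancy version also counts visits, and it may idle all servers. Neither resets the network.
3. **Barrier.** The policy barrier was analyzed for discounted policy gradient by Agarwal et al. (2021). The occupancy barrier applies the classical barriers of Fiacco and McCormick (1968) to the linear program of Manne (1960). Related occupancy penalties appear in Tarbouriech and Lazaric (2019) and Lee et al. (2020).

## 4 Main Results and Proof Roadmaps

### 4.1 Main Results

In place of the smoothness lemma of WZY, we use a relative bound that contains no mixing constant.

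**Lemma 1.** For a window with $n$ states, all $\theta$ and $j$, and $\|v\|_\infty\le1$,
$$|\partial_v\log x_j|\le2n,\qquad|\partial_v^2\log x_j|\le n^2 .$$

Below, $\Gamma$ is a sufficiently large constant that depends only on the network. The algorithm needs an upper bound on it, just as the step size of WZY needs $L_J$.

**Theorem 1.** Run the policy version with $B\ge e^{\Gamma H}$. With probability at least $1-\omega$,
$$J(\hat\theta)-J_H^*\le\varepsilon\qquad\text{and}\qquad\|\nabla J(\hat\theta)\|_2\le\varepsilon .$$
For fixed $H$ and $B$, the run takes $O\big(\log\frac1\varepsilon\cdot\log\frac{\log(1/\varepsilon)}\omega\big)$ iterations and $O\big(\varepsilon^{-2}\log^6\frac1{\varepsilon\omega}\big)$ slots.

The output can be transferred to any other family, such as a neural one, by an offline fit that needs no further samples.

**Corollary 1.** Let $\mathcal P\subseteq\Pi_H$ be nonempty, and let $\varepsilon_{\mathcal P}=\inf_{\mathcal P}J-J_H^*$. Put $D(\pi')=\sum_{q,u}\pi'(u|q)/\pi_{\hat\theta}(u|q)$, summed over the $d$ pairs. On the event of Theorem 1, every $\pi'\in\mathcal P$ with $D(\pi')\le2\inf_{\mathcal P}D$ satisfies
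$$J(\pi')-J_H^*\le e^{CH}(\varepsilon_{\mathcal P}+\varepsilon).$$

The occupancy version removes the exponential dependence on $H$.

**Theorem 2.** Run the occupancy version with $B=\lceil\Gamma H^3d^3\rceil$, and then follow $\pi_{\hat\theta}$ until a given time $T\in[2\bar T,3\bar T]$. With probability at least $1-\omega$,
$$J(\hat\theta)-J^{\rm opt}\le\varepsilon+\Gamma e^{-H/\Gamma},\qquad \sum_{t<T}c(q(t))-TJ^{\rm opt}\le T\big(C\varepsilon+\Gamma e^{-H/\Gamma}\big).$$
In particular:

(a) With $H=\lceil\Gamma\log(\Gamma/\varepsilon)\rceil$, a $2\varepsilon$-optimal policy is found in $C\varepsilon^{-2}(\log\frac1\varepsilon)^{O(N)}\log^6\frac1{\varepsilon\omega}$ slots.

(b) For fixed $\omega$ and every large horizon $T$, the inputs can be chosen so that the regret is at most $\sqrt T(\log T)^{O(N)}$.

**Theorem 3.** There are a two-queue network with fixed $\mu$, $R$ and $c$, and constants $\lambda_0,K,c_1>0$, with the following property for all small $\varepsilon$ and all $\omega<1/4$. Suppose a learner knows $\mu,R,c$, observes all arrivals and services for $T$ slots, and outputs a stationary policy. If its cost is at most $J^{\rm opt}+\varepsilon$ with probability at least $1-\omega$ under both arrival vectors $(\lambda_0\pm K\varepsilon)(1,1)$, then
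$$T\ge c_1\varepsilon^{-2}\log\frac1{4\omega}.$$

### 4.2 Proof Roadmaps

**Lemma 1.** The Markov chain tree theorem writes $\log x_j$ as a difference of two log-sum-exp functions.

**Theorem 1.** By (3) and Lemma 1, the curvature of $\Phi_\eta$ on the relevant sublevel set is proportional to $\eta$. So is the available decrease. Each stage therefore needs a number of accepted steps that does not depend on $\eta$. It ends with gradient at most $\eta/4$, which certifies an optimality gap of order $\eta$.

**Theorem 2.** For a suitable potential, $\partial_j\Phi_\eta^{\rm occ}=x_j\Delta_j-\eta-\eta^2/x_j$. A small gradient forces $\Delta\ge0$, so Proposition 1 applies. A policy that holds jobs back can reach any state of the window in $O(H)$ slots with constant probability. This bounds $\Delta_j$ from above and hence $x_j$ from below. All evaluated policies then have hitting times at most $\mathrm{poly}(H)/\eta$.

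**Theorem 3.** In a tandem network, the optimal action at state $(1,1)$ switches at a critical arrival rate. The loss from the wrong action is linear in the distance from that rate.

## 5 Conclusions

With a barrier, zeroth-order search learns a globally near-optimal scheduling policy from one trajectory, at the optimal rate in $\varepsilon$ up to logarithms. The constants and logarithmic powers are large and have not been optimized, and no experiments were run. The proofs use the condition $\lambda_i>0$ of the WZY model. It remains open whether a model-free search can attain Theorem 2 without visit counts.

## Disclosure of the Use of GenAI Tools

This paper, including its proofs, was written by an AI model.

# Appendix

## A Preliminary Lemmas

Let $\tau_0=\min\{t\ge1:q(t)=0\}$ and $z_t=(q(t),u(t))$. In one slot, $|q|$ changes by at most $N$, and $q$ moves by at most $2N$ in $\ell_1$.

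**Lemma 2.**

(a) Under back-pressure, $\mathbb E_q\tau_0\le C(1+|q|)$ and $\mathbb E_q\sum_{t<\tau_0}(1+|q(t)|)\le C(1+|q|)^2$.

(b) There is $\kappa>0$, depending only on the network, such that every $\mathcal S_H$-guarded policy has $\mathbb E_0\,e^{\kappa\|q(t)\|_2}\le Ce^{\kappa H}$ for all $t$.

(c) Every policy in $\Pi_H$ has $\mathbb E_q\sum_{t<\tau_0}(1+|q(t)|)\le e^{CH}(1+|q|)^2$. Its stationary law is at least $1/\chi$ at each state of $\mathcal S_H$, where $\chi=e^{CH}$.

*Proof.* (a) By (1) and Jensen's inequality, outside a finite set $\|q\|_2^2$ has drift at most $-\delta(1+|q|)$ and $\|q\|_2$ has drift at most $-\delta/2$. This gives both bounds up to the hitting time of that set. From any $q$, a run of $N|q|$ slots with no arrivals and with successful services empties the network. So from the finite set, an attempt of bounded length succeeds with constant probability. Repeating such attempts adds a constant to both bounds.

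(b) WZY, Lemma 4, shows that $W=e^{\kappa\|q\|_2}$ satisfies $P_uW\le\gamma W+Ce^{\kappa H}$, with $\kappa>0$ and $\gamma<1$ independent of $H$. Its proof allows any action in $\mathcal S_H$ and uses $u_{\rm bp}$ outside. Iterate this inequality.

(c) From each visit to $\mathcal S_H$, the network empties within $NH$ slots with probability at least $p^{NH}$. So the expected number of visits before $\tau_0$ is at most $e^{CH}$. By (a), each visit and the excursion following it contribute at most $CH^2$. This proves the first bound and gives $\nu(0)\ge e^{-CH}$. Finally, $\nu(q+e_i)\ge p\,\nu(q)$. ∎

The proof of (c) also applies to a softmax policy with $\mathcal A=\mathcal U$ on any window, with constants that depend on $\theta$.

**Lemma 3.** Let $\rho,V,\Delta$ be as in (2). Under any policy, let $\tau$ be a stopping time with $q(\tau)=0$ and $\mathbb E_q\sum_{t<\tau}(1+|q(t)|)<\infty$. Then
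$$V(q)=\mathbb E_q\sum_{t<\tau}\big[c(q(t))-\rho-\Delta(z_t)\big],$$
provided $\Delta(z_t)/(1+|q(t)|)$ is bounded below.

*Proof.* Stop at $\tau\wedge k$. The identity then holds with the additional term $\mathbb E[V(q(k));\tau>k]$. Since $|q|$ falls by at most $N$ per slot, on $\{\tau>k\}$ we have
$$(1+|q(k)|)^2\le C\sum_{k\le t<\tau}(1+|q(t)|).$$
So the additional term tends to zero. The sums converge by dominated and monotone convergence. ∎

Applying Lemma 3 to a renewal cycle of $\pi_\theta$ gives (3), and the same argument covers every policy in $\Pi_H$. Applying it to back-pressure shows that every potential satisfies
$$|V(q)|\le C\big(1+|\rho|+\max_j|\Delta_j|\big)(1+|q|)^2.\tag{4}$$
The *back-pressure potential* has $\rho=J(\pi_{\rm bp})$ and $V(q)=\mathbb E^{\rm bp}_q\sum_{t<\tau_0}(c-\rho)$. It is a potential for every window, and $|\Delta_j|\le CH^2$. By (3), $J(\theta)\le CH^2$ for all $\theta$.

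The next lemma is the policy gradient formula for a modified cost; compare Zhang et al. (2020).

**Lemma 4.** For every $\theta$ and all constants $b_j$, there is a potential with $\rho=J(\theta)-\sum_kb_kx_k(\theta)$ and
$$\partial_j\Big(J-\sum_kb_kx_k\Big)(\theta)=x_j(\theta)(\Delta_j-b_j).$$

*Proof.* Put $b=0$ outside the window, and let $V(q)=\mathbb E^\theta_q\sum_{t<\tau_0}(c-b-\rho)$. Then $V(0)=0$, and $\sum_u\pi_\theta(u|q)(\Delta-b)(q,u)=0$ for every $q$. So this is a potential. Differentiate (3), writing $x_k=\nu\pi_k$. The terms containing $\partial_j\nu$ vanish by the last identity, and the softmax derivative gives the formula. ∎

**Lemma 5.** Let $g_j$ be the expected time until a softmax policy first uses the pair $j$. From any state $y$, or any pair at $y$,
$$g_j\le C\big(1+|y|+H/\min_kx_k\big).$$

*Proof.* The window is reached in expected time at most $C(1+|y|)$, so assume $y\in\mathcal S$. If $y'$ is a possible successor of a pair $k$, Kac's return-time formula gives $p\,g_k(y')\le1/x_k$.

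Write $j=(q,u)$. There is a path of possible transitions from $q$ to $y$ inside $\mathcal S$, of length at most $(N+1)H$: complete services one at a time until the network is empty, then add jobs one at a time. Apply Kac's bound backwards along this path. Then apply it once more, using that $q$ is a possible successor of $j$. ∎

## B Proof of Proposition 1

We use the vanishing-discount method (Sennott, 1989), together with a bound on the effect of one extra job.

**Lemma 6.** There is $h\ge0$ with $h(0)=0$ and $h(q)\le C(1+|q|)^2$ such that
$$J^{\rm opt}+h=c+\min_uP_uh,\qquad 0\le h(q+e_i)-h(q)\le C\sqrt{1+h(q)}.$$

*Proof.* Let $V_\gamma$ be the optimal $\gamma$-discounted cost. Put $h_\gamma=V_\gamma-V_\gamma(0)$ and $J_\gamma=(1-\gamma)V_\gamma(0)$. For a fixed action and outcome, the next state is nondecreasing in the current state. Value iteration therefore shows that $h_\gamma$ is nondecreasing. Running back-pressure until $\tau_0$ gives $h_\gamma\le C(1+|q|)^2$.

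Let $P$ be the kernel of an optimal policy that selects no empty queue. Then $J_\gamma+h_\gamma=c+\gamma Ph_\gamma$, and evaluating at $0$ gives $J_\gamma\le C$. For $f=\sqrt{1+h_\gamma}\le C(1+|q|)$, Jensen's inequality yields
$$\gamma Pf\le\sqrt{f^2+J_\gamma-c}\le f-\frac{c-J_\gamma}{2f}\le f-\iota\qquad\text{outside }\mathcal F,\tag{5}$$
where $\iota>0$ and the finite set $\mathcal F$ do not depend on $\gamma$.

Let $D_i(q)=h_\gamma(q+e_i)-h_\gamma(q)$. Using at $q+e_i$ the action that is optimal at $q$ shifts the next state by exactly $e_i$. Hence $D_i\le1+\gamma PD_i$. By (5), $W=D_i-f/\iota$ satisfies $W\le\gamma PW$ outside $\mathcal F$. Iterate this until $\mathcal F$ is hit. Since $W$ grows polynomially and $\gamma<1$, we get $W\le\max_{\mathcal F}D_i\le C$. Thus $D_i\le Cf$.

Let $\gamma\uparrow1$ along a subsequence on which $h_\gamma\to h$ pointwise and $J_\gamma\to J_1$. Each state has finitely many successors, so $J_1+h=c+\min_uP_uh$. The Abelian inequality between discounted and average costs gives $J_1\le J^{\rm opt}$. Since $h\ge0$, the minimizing policy has cost at most $J_1$. Hence $J_1=J^{\rm opt}$. ∎

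*Proof of Proposition 1.* Now let $P$ be the kernel of the minimizing policy, and let $f=\sqrt{1+h}$. By Lemma 6, $f$ changes by at most $C$ per slot. Hence $c-J^{\rm opt}=f^2-Pf^2\le Cf$, so $f\ge|q|/C-C$.

Inequality (5) holds with $\gamma=1$. As in Hajek (1982), a second-order expansion then gives $Pe^{\kappa'f}\le e^{\kappa'f}+C$ for a small constant $\kappa'>0$. Let $\sigma$ be the exit time from $\mathcal S_H$, starting at $0$. Either $\mathbb E\sigma=\infty$, or optional stopping gives $\mathbb Ee^{\kappa'f(q(\sigma))}\le C+C\,\mathbb E\sigma$. In both cases $\mathbb E\sigma\ge e^{H/C}/C$.

We may assume $\rho>J^{\rm opt}$. Follow the minimizing policy until $\sigma\wedge k$, and then back-pressure until the network is empty. This policy is $\mathcal S_H$-guarded. The first part has expected cost at most $J^{\rm opt}\,\mathbb E(\sigma\wedge k)$, because $h\ge0$. The second part has expected cost at most $CH^2$. Lemma 3 and $\Delta\ge0$ give
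$$(\rho-J^{\rm opt})\,\mathbb E(\sigma\wedge k)\le CH^2 .$$
Let $k\to\infty$. ∎

## C Proof of Lemma 1

The lemma is a second-order form of entrywise perturbation bounds for Markov chains (O'Cinneide, 1993).

Starting from a pair $k=(y,u)$, let $K(\cdot|y,u)$ be the law of the next state visited in $\mathcal S$, and let $t_k$ be the expected time to that visit. Neither depends on $\theta$.

The tree theorem (Anantharam and Tsoucas, 1989) states that, in a finite irreducible chain, the stationary mass of $q$ is proportional to the sum, over spanning trees directed towards $q$, of the products of their transition probabilities. Apply it to the chain watched on $\mathcal S$, clear the softmax denominators, and use $\sum_kt_kx_k=1$. For $j=(q,u)$ this gives
$$x_j=\frac{X_j}{\sum_kt_kX_k},\qquad X_j=e^{\theta_j}\sum_{\mathcal T}\prod_{y\ne q}\sum_{u'}e^{\theta_{y,u'}}K(\mathcal T(y)|y,u'),$$
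where $\mathcal T(y)$ is the parent of $y$ in the tree $\mathcal T$.

Numerator and denominator are both nonnegative combinations of terms $\exp\sum_{y\in\mathcal S}\theta_{y,u(y)}$, with one action $u(y)$ per state. For the logarithm of such a combination, the first two derivatives along $v$ are the mean and variance of a random variable with values in $[-n,n]$. They lie in $[-n,n]$ and $[0,n^2]$ respectively. Subtracting proves the lemma. ∎

In particular,
$$|\partial_v^2x_j|\le5n^2x_j,\qquad|\partial_v^2(1/x_j)|\le5n^2/x_j.\tag{6}$$

## D Analysis of One Stage

Given a potential, define
$$M(\theta)=\sum_j|\Delta_j|x_j+\eta d+\eta^2\sum_j\frac1{x_j},$$
omitting the last sum in the policy version. A stage that starts at $\theta_0$ is *regular* if there is a potential such that
$$\Phi_\eta(\theta)\le\Phi_\eta(\theta_0)\quad\Longrightarrow\quad\Phi_\eta(\theta)\ge\Phi_\eta(\theta_0)-\eta B\ \text{ and }\ M(\theta)\le\eta B .$$
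In the occupancy version we also require $|\rho|,|\Delta_j|\le B$.

**Lemma 7.** Take $B$ as in Theorem 1 or Theorem 2. With probability at least $1-\omega$, the following hold in every regular stage.

(a) Every evaluated parameter has $M\le2\eta B$, $|\hat J-J|\le\xi$ and $|\hat\Phi-\Phi_\eta|\le\xi$.

(b) The returned parameter has $\|\nabla\Phi_\eta\|_\infty\le\eta/4$.

If the last stage is regular, (a) also covers the final run of $\pi_{\hat\theta}$ in Theorem 2.

*Proof.* **Three events.** The whole run is $\mathcal S_H$-guarded, and $\log\bar T\le C\Lambda$. By Lemma 2(b) and a union bound, with probability at least $1-\omega/4$,
$$|q(t)|\le Z:=CH\Lambda\qquad\text{for all }t\le3\bar T.$$

Next, consider a block of length $L$ with kernel $P$, and a function $\varphi$ that is determined at the start of the block. Let $\bar\varphi$ be the maximum of $|\varphi|$ on $\{|q|\le Z+N\}$. The sum of $(P\varphi-\varphi)(z_t)$ is a martingale plus two boundary terms. Stop the martingale when $|q|>Z$ and apply Azuma's inequality. On the first event, and outside a further event of probability $\omega/4$,
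$$\Big|\frac1L\sum_t(P\varphi-\varphi)(z_t)\Big|\le C\bar\varphi\sqrt{\Lambda/L}\le\frac{C\bar\varphi\,\eta}{B^5\Lambda^2}\tag{7}$$
holds for all blocks and for the at most $d+1$ functions per block used below. The same argument applies to the chain of states, and to a longer final block.

Finally, suppose $\|\nabla\Phi_\eta(\theta)\|_\infty>\eta/4$. With probability $1/2$, the largest coordinate contributes less than $-\eta/4$ to $\langle\nabla\Phi_\eta,v\rangle$. Independently, the other coordinates have a nonpositive sum with probability at least $1/2$. Call $v$ *good* if $\langle\nabla\Phi_\eta,v\rangle\le-\eta/4$. There are at most $AE$ iterates. So, outside an event of probability $AE(3/4)^m\le\omega/2$, no such iterate sees $m$ draws without a good one.

**Evaluation.** Suppose $M(\theta)\le2\eta B$.

In the policy version, apply (7) to the value function of $\pi_\theta$. By Lemma 2(c), it is bounded by $B(1+|q|)^2$. The barrier is known exactly, so the error is at most $CH^2\eta/B^4\le\xi$.

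In the occupancy version, $1/x_j\le2B/\eta$. On the chain of pairs, Kac's formula gives
$$(Pg_j-g_j)(z)=\mathbb 1\{z=j\}/x_j-1.$$
Lemma 5 and (7) therefore imply
$$\zeta:=\max_j|\hat x_j/x_j-1|\le CH/B^4\le1/2.$$
By (2) and (3),
$$\hat J-J=\sum_j\Delta_j(\hat x_j-x_j)-\frac1L\sum_t\big(P_{u(t)}V-V\big)(q(t)).$$
Bound the last term by (4) and (7). The errors of both $\hat J$ and $\hat\Phi$ are then at most
$$2\zeta M+CH^2\eta/B^4\le CH\eta/B^3\le\xi .$$

**Descent.** Suppose the current $\theta$ has $\Phi_\eta(\theta)\le\Phi_\eta(\theta_0)$. By Lemma 1, $M\le e^{2n\beta}\eta B\le2\eta B$ on the segment from $\theta$ to $\theta+\beta v$. Both estimates are therefore accurate, and an acceptance lowers $\Phi_\eta$ by at least $\xi$. By induction, (a) holds, and there are at most $\eta B/\xi<A$ acceptances.

By (3), (6), Lemma 1 and $|\partial_v^2\log\pi_j|\le1$, we have $|\partial_v^2\Phi_\eta|\le5n^2M\le10\eta B^2$ on the segment. A good $v$ thus lowers $\Phi_\eta$ by at least
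$$\beta\eta/4-5\eta B^2\beta^2=5\xi,$$
and is accepted. The stage ends with $m$ consecutive rejections, so (b) holds. ∎

**Remark 1.** This argument also removes exact evaluation from WZY's Theorem 2 for every parameterization it covers. Their Theorem 1 states that, if $\|\nabla J\|_2\ge2\beta L_Jd$, a perturbation lowers $J$ by $\beta^2L_Jd$ with probability at least $1/32$. Run Algorithm 1 on $J$ with
$$\beta=\frac{\varepsilon}{2L_Jd},\quad \xi=\frac{\beta^2L_Jd}5,\quad A>\frac{J(\theta_0)-J_H^*}\xi,\quad m=\Big\lceil32\log\frac{2A}\omega\Big\rceil.$$
The evaluation bound of the policy version holds on all of $\Pi_H$, so blocks of $e^{CH}\tilde O(\xi^{-2})$ slots suffice. The last iterate is then $\varepsilon$-stationary with probability at least $1-\omega$.

## E Proofs of Theorem 1 and Corollary 1

We work on the event of Lemma 7 and show by induction that all stages are regular. The first is regular with the back-pressure potential, because $\Phi_1\ge0$, $\Phi_1(0)\le C(H^2+d)$ and $M\le CH^2+d$.

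Let a regular stage of weight $\eta$ return $\theta$, and put $g=\nabla\Phi_\eta(\theta)$. Take the potential of Lemma 4 with $b=0$, so that $\rho=J(\theta)$. Then $g_j=x_j\Delta_j-\eta+\eta|\mathcal A(q)|\pi_j$, that is,
$$\Delta_j=\frac{\eta+g_j}{x_j}-\frac{\eta|\mathcal A(q)|}{\nu_\theta(q)},\qquad|g_j|\le\frac\eta4.$$
For any $\pi'\in\Pi_H$, write $r_j=x'_j/x_j$. By (3) and $\nu_\theta\ge1/\chi$,
$$\frac{3\eta}4\sum_jr_j-\eta d\chi\le J(\pi')-J(\theta)\le\frac{5\eta}4\sum_jr_j,\qquad \sum_j|\Delta_j|x_j'\le\frac{5\eta}4\sum_jr_j+\eta d\chi.\tag{8}$$

For softmax $\pi'=\pi_{\theta'}$, we have $\log(\pi'_j/\pi_j)\le\log(r_j\chi)\le r_j+\chi$. Hence
$$\Phi_{\eta/2}(\theta')-\Phi_{\eta/2}(\theta)\ge\frac\eta4\sum_jr_j-\frac32\eta d\chi .$$
The next stage can therefore decrease its objective by at most $\frac32\eta d\chi$. On its sublevel set, $\sum_jr_j\le6d\chi$, so $M\le9\eta d\chi$. Since $B\ge18d\chi$, that stage is regular.

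In the last stage, $\eta\le\varepsilon/B$. By (8), $J(\hat\theta)-J_H^*\le\eta d\chi\le\varepsilon$. Also $\|\nabla J(\hat\theta)\|_2\le\sum_j|x_j\Delta_j|\le3\eta d\le\varepsilon$. The number of iterations is at most $Am(\ell+1)$. This proves Theorem 1. ∎

For Corollary 1, Lemma 2(c) gives $D(\pi')/\chi\le\sum_jr_j\le\chi D(\pi')$. The lower bound in (8) yields $\eta\inf_{\mathcal P}D\le\frac43\chi(\varepsilon_{\mathcal P}+\varepsilon)$. The upper bound then yields $J(\pi')-J(\hat\theta)\le\frac{10}3\chi^2(\varepsilon_{\mathcal P}+\varepsilon)$. ∎

## F Proof of Theorem 2

**Lemma 8.** Let $\mathcal A=\mathcal U$. If a potential for a window has all $\Delta_j\ge0$, then
$$\Delta_j\le C\big(H^2+H\max\{-\rho,0\}\big).$$

*Proof.* Write $j=(q,u)$. Choose states $0=f_0,f_1,\dots,f_{|q|}=q$, each with one more job than the previous one. All of them lie in $\mathcal S$.

A *trial* at $f_k$ holds the jobs of $f_k$ back. It applies $u_{\rm bp}(y)$, where $y=q(t)-f_k$, so $y$ follows the back-pressure chain started at $0$. The trial *succeeds* if its first slot leads to $f_{k+1}$. Otherwise it continues until $y=0$, in which case it is repeated, or until the state leaves $\mathcal S$, in which case it *fails*.

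Start at $f_0$ and run trials. On reaching $f_{|q|}$ in this way, use $u$. After that, or after a failure, run back-pressure until the network is empty. This policy is $\mathcal S$-guarded.

Let $Y$ be the largest value of $|y|$ in a back-pressure cycle from $0$. Then $\mathbb EY\le N\,\mathbb E_0\tau_0\le C$. A trial succeeds with probability at least $p$. Every state with fewer than $|q|$ jobs is in $\mathcal S$, so a trial at $f_k$ fails with probability at most $\mathbb P(Y\ge|q|-k)$. The pair $j$ is therefore used with probability at least
$$\prod_{i\ge1}\frac p{p+\mathbb P(Y\ge i)}\ge e^{-\mathbb EY/p}\ge\frac1C .$$
The expected number of trials is at most $H/p$. By Lemma 2(a), the whole procedure has expected length at most $CH$ and expected cost at most $CH^2$. Lemma 3 gives $\Delta_j/C\le\mathbb E\sum_t(c(q(t))-\rho)$, which is the claim. ∎

We again work on the event of Lemma 7.

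**End of a stage.** Let a regular stage of weight $\eta$ return $\theta$, and put $y_j=\eta/x_j$. Apply Lemma 4 with $b_j=\eta/x_j+\eta^2/x_j^2$. By the chain rule,
$$x_j\Delta_j=\eta+\eta y_j+\partial_j\Phi_\eta(\theta)\in\Big[\tfrac34\eta+\eta y_j,\ \tfrac54\eta+\eta y_j\Big].\tag{9}$$
In particular $\Delta_j\ge y_j^2>0$. Let $y=\max_jy_j$ and $G=\sum_jx_j\Delta_j=J(\theta)-\rho$. Then $-\rho\le G\le\eta d(2+y)$. Lemma 8 gives $y^2\le CH^2+CHd(2+y)$. Consequently
$$y\le CHd,\qquad G\le C\eta Hd^2,\qquad|\rho|,\ \Delta_j\le CH^2d^2.\tag{10}$$

**Adding a state.** Suppose $\eta=1$, and a state $w\neq0$ is added after a regular stage. By (10), the old policy has $x_j\ge1/(CHd)$.

Some $w-e_i$ lies in the old window. By Lemma 5, the old policy reaches it in expected time at most $CH^2d$ from any state with at most $H+N$ jobs. Each visit is followed by $w$ with probability at least $p$. The old and new policies agree away from $w$, so Kac's formula gives $\nu^{\rm new}(w)\ge1/(CH^2d)$.

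For an old pair $j$, the ratio $x_j/\nu(w)$ is the expected number of uses of $j$ between two visits to $w$. At $w$, the new policy takes the old action with probability $1/|\mathcal U|$. Hence
$$x_j^{\rm new}\ge\frac{\nu^{\rm new}(w)}{|\mathcal U|}\cdot\frac{x_j^{\rm old}}{\nu^{\rm old}(w)}\ge\frac1{CH^3d^2}.$$
The final bound also holds for the new pairs, and for the first window $\{0\}$.

So each of these stages starts with $\Phi_1\le CH^3d^3$. Moreover $\Phi_1\ge\sum_j1/x_j\ge0$ everywhere. The stage is therefore regular with the back-pressure potential.

**Halving the weight.** Use the potential in (9). For any $\theta'$,
$$\frac\eta2\log\frac{x_j'}{x_j}\le\frac\eta2\cdot\frac{x_j'}{x_j}\le\frac23\Delta_jx_j',\qquad\eta^2\sum_j\frac1{x_j}\le G.$$
Together with (3), these give
$$\Phi_{\eta/2}(\theta')-\Phi_{\eta/2}(\theta)\ge\frac13\sum_j\Delta_jx_j'+\frac{\eta^2}4\sum_j\frac1{x_j'}-2G .$$
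The next stage can decrease its objective by at most $2G$, and $M\le6G+\eta d/2$ on its sublevel set. By (10), it is regular.

**Optimality.** By induction, all stages are regular. In the last one, Proposition 1 and (10) give
$$J(\hat\theta)=\rho+G\le J^{\rm opt}+Ce^{-H/C}+\varepsilon .$$

**Regret.** Every block of weight $\eta$ has
$$\hat J\le J^{\rm opt}+Ce^{-H/C}+3\eta B.$$
For $\eta=1$, this follows from $J\le CH^2$ and Lemma 7(a). For $\eta<1$, it follows from $J\le\rho+M$, Lemma 7(a) and Proposition 1. Summed over all slots of the learning phase, the terms $3\eta B$ contribute at most
$$CB^{14}\Lambda^6\sum_{\rm stages}\eta^{-1}\le CB^{15}\Lambda^6/\varepsilon\le C\varepsilon T.$$
The final run lasts at least $\bar T\ge L$ slots, so its time-averaged cost is at most $J(\hat\theta)+\xi$. This proves the second inequality of the theorem.

Part (a) follows from $d\le|\mathcal U|(H+1)^N$. For (b), take $H=\lceil\Gamma\log T\rceil$ and choose $\varepsilon$ so that $2\bar T=T$. Then $\varepsilon\ge T^{-1/2}$, so $\Lambda=O(\log T)$ and $\varepsilon\le T^{-1/2}(\log T)^{O(N)}$. ∎

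## G Proof of Theorem 3

Take two queues in tandem, each with its own server, with $\mu=(\frac12,\frac12)$ and arrival vector $(\lambda,\lambda)$. Use cost weights $(1-\alpha,3)$; dividing them by $3$ only rescales $\varepsilon$. Here $\alpha>0$ is a small constant and $\lambda\in[0,\alpha]$.

Let $J_\lambda$ and $h_\lambda$ be the optimal cost and the function of Lemma 6, and let $\Delta_\lambda\ge0$ be given by (2). The proofs of Lemmas 2(a) and 6 need no lower bound on $\lambda$. Their constants are therefore uniform in small $\alpha$ and $\lambda$.

**Step 1: Lipschitz dependence on $\lambda$.** The optimality equation at $0$ gives $J_\lambda\le C\lambda$. So $c(q)-J_\lambda\ge(1+|q|)/4$ for $q\ne0$. Using $h_\lambda$ as a Lyapunov function, the optimal policy satisfies
$$\mathbb E_q\sum_{t<\tau_0}(1+|q(t)|)\le C(1+|q|)^2.$$
By Lemma 6, changing the arrival rate to $\lambda'$ changes $P_uh_\lambda(q)$ by at most $C|\lambda-\lambda'|(1+|q|)$. In the network with rate $\lambda'$, under its optimal policy, apply Lemma 3 to $(J_\lambda,h_\lambda)$ and to $(J_{\lambda'},h_{\lambda'})$. Subtracting gives
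$$h_\lambda(q)-h_{\lambda'}(q)\le(J_{\lambda'}-J_\lambda)\,\mathbb E_q\tau_0+C|\lambda-\lambda'|(1+|q|)^2 .$$
Taking $q=0$ and exchanging $\lambda$ and $\lambda'$ shows that $J_\lambda$ is Lipschitz in $\lambda$. The same inequality then shows that each $h_\lambda(q)$ is Lipschitz.

**Step 2: the optimal action switches.** At $\lambda=0$, $h$ is the minimal cost of clearing the network. For $\alpha=0$, the optimality equation gives the values below. For small $\alpha$ they change by $O(\alpha)$.

| $q$ | (0,1) | (0,2) | (0,3) | (1,0) | (1,1) | (1,2) | (2,0) | (2,1) |
|---|---|---|---|---|---|---|---|---|
| $h$ | 6 | 18 | 36 | 8 | 16 | 30 | 20 | 86/3 |

At $(1,1)$, let *both* be the action that serves both queues, and let *hold* serve only queue 2. For small $\alpha$, the other two actions have $\Delta_\lambda\ge1$. At $(1,0)$, $(0,1)$ and $(0,2)$, idling has $\Delta_\lambda=c+O(\alpha)>0$, so serving has $\Delta_\lambda=0$.

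Put $e(y)=\mathbb Eh_\lambda(y+a)-h_\lambda(y)-J_\lambda$, so that $e(0)=0$. If $P^0$ denotes the kernel without arrivals, then
$$h_\lambda-P_u^0h_\lambda=c+P_u^0e-\Delta_\lambda(\cdot,u).$$
Sum this identity along the arrival-free path from $(1,1)$ to $0$, using one of the two actions at $(1,1)$ and serving elsewhere. The expected times spent at $(1,1),(0,2),(1,0),(0,1)$ are $\frac43,\frac23,\frac23,2$ under *both*, and $2,0,2,2$ under *hold*. Subtracting the two sums gives
$$F(\lambda):=\tfrac43\Delta_\lambda((1,1),\text{both})-2\Delta_\lambda((1,1),\text{hold})=2\alpha-\tfrac23e(1,1)+\tfrac23e(0,2)-\tfrac43e(1,0).$$

Since $J_\lambda=\mathbb Eh_\lambda(a)$, Step 1 shows that $e(y)/\lambda$ extends to a Lipschitz function on $[0,\alpha]$. Its value at $\lambda=0$ is
$$h(y+e_1)+h(y+e_2)-2h(y)-h(e_1)-h(e_2).$$
Up to $O(\alpha)$, this equals $\frac{38}3$, $16$ and $6$ at $(1,1)$, $(0,2)$ and $(1,0)$. Hence $F(\lambda)=2\alpha-\lambda w(\lambda)$, where $w$ is $C$-Lipschitz and $w(0)=\frac{52}9+O(\alpha)$.

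Fix $\alpha$ so small that all difference quotients of $F$ on $[0,\alpha]$ lie in $[-6,-5]$. Then $F$ has a zero $\lambda_0\in[\alpha/3,2\alpha/5]$. Let $\lambda_\pm=\lambda_0\pm K\varepsilon$, with $K=64/\alpha^2$ and $\varepsilon$ small. At state $(1,1)$, every action other than *hold* has $\Delta_{\lambda_-}\ge2K\varepsilon$, and every action other than *both* has $\Delta_{\lambda_+}\ge2K\varepsilon$.

**Step 3: reduction to testing.** Let a stationary policy $\pi$ be $\varepsilon$-optimal at $\lambda\in\{\lambda_-,\lambda_+\}$. Then $J(\pi)\le1/4$, so $0$ is positive recurrent and $\nu(0)\ge1/2$. Hence $\nu(1,1)\ge\lambda^2/2\ge\alpha^2/32$. By Lemma 3,
$$\varepsilon\ge J(\pi)-J_\lambda\ge\frac{\alpha^2}{32}\sum_u\pi(u|(1,1))\,\Delta_\lambda((1,1),u).$$
So $\pi$ chooses *hold* with probability at least $3/4$ if $\lambda=\lambda_-$, and *both* with probability at least $3/4$ if $\lambda=\lambda_+$.

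The learner therefore distinguishes $\lambda_-$ from $\lambda_+$ with both error probabilities at most $\omega$. The two laws of the arrivals and services over $T$ slots have Kullback–Leibler divergence at most $C_\alpha T\varepsilon^2$. The Bretagnolle–Huber inequality bounds the sum of the two errors below by $\frac12e^{-\rm KL}$. Thus $2\omega\ge\frac12\exp(-C_\alpha T\varepsilon^2)$, which is the claim. ∎
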